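# ℓ₁-constrained linear regression: Estimating the approximation error beyond persistence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the risk of the best linear predictor in an ℓ₁ ball can be estimated when the ball is too large for that predictor to be learned. For isotropic covariates in high dimension, with no regression model and only weak moment assumptions, we find the minimax rate in the radius $b$, the dimension $d$ and the sample size $n$, up to absolute constants. When $d=n^\alpha$ with $1<\alpha<2$, persistence ends at $b\sim\sqrt{n/\log n}$, but the approximation error can be estimated until $b\sim\sqrt{n\log n}$. For general covariance structures the gain disappears, even if the covariance is known.

## 1 Introduction

Let $(X,Y)\in\mathbb R^d\times\mathbb R$ be observed through $n$ independent copies, and put $\ell_\beta=(\langle X,\beta\rangle-Y)^2$. The *approximation error* of a set $T\subset\mathbb R^d$ is
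$$\mathcal A(T)=\inf_{\beta\in T}P\ell_\beta .$$
We are mainly interested in the ball $bB_1^d=\{\beta:\|\beta\|_1\le b\}$ and in $T_{k,d}$, the convex hull of the $k$-sparse vectors in the Euclidean unit ball. The risk of any procedure $\hat\beta$ with values in $T$ splits as
$$P\ell_{\hat\beta}=\big(P\ell_{\hat\beta}-\mathcal A(T)\big)+\mathcal A(T).\tag{1.1}$$

Greenshtein and Ritov [9] call a procedure *persistent* if the first term tends to zero. When $d=n^\alpha$ and $\alpha>1$, persistence over $bB_1^d$ requires $b=o(\sqrt{n/\log n})$, even for Gaussian data (see [9, 16]). Bartlett, Mendelson and Neeman [2] showed that empirical minimization reaches this radius, up to logarithms, for subexponential covariates. They also point out that a good choice of $b$ depends on the unknown approximation error, and that regularization works because the minimal empirical loss is a proxy for it.

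Here we ask what can be learned about the approximation error outside the persistent range. If the lasso predicts badly, held-out data reveal the left-hand side of (1.1), but not which term is responsible. Can one tell that $T$ contains a good predictor without being able to find one?

We work under the following assumption.

**Assumption 1.1** *The vector $X$ is isotropic, that is, $\mathbb EXX^\top=I$. Moreover, $\mathbb EY^4\le1$ and $\mathbb EY^2\langle X,t\rangle^2\le|t|^2$ for all $t\in\mathbb R^d$.*

This holds for every isotropic $X$ if $|Y|\le1$. It also holds for every isotropic log-concave $X$ if $\|Y\|_{L_4}$ is at most a suitable absolute constant. Define the minimax risk
$$\mathcal R_n(T)=\inf_{\hat{\mathcal A}}\ \sup\ \mathbb E|\hat{\mathcal A}-\mathcal A(T)|,$$
where the supremum is over all distributions satisfying Assumption 1.1, and set
$$H=\log\Big(e+\frac{n^2}{d}\Big),\qquad \Lambda=\log\Big(e+\frac{n^2H+d}{nb^2}\Big).$$

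**Theorem 1.1** *There is an absolute constant $c_0>0$ with the following property. Let $n\ge3$, $d\ge n\log n$ and $1\le b\le c_0\sqrt d$. Let $T$ be $bB_1^d$ or, if $b^2$ is an integer, $T_{b^2,d}$. Then, up to absolute constants,*
$$\mathcal R_n(T)\sim\min\left\{1,\ \frac b{\sqrt n}\cdot\frac{\Lambda}{\sqrt{\Lambda+H}}\right\}.\tag{1.2}$$
*The upper bound holds for all $d$ and all $b\ge1$. The lower bound already holds for jointly Gaussian $(X,Y)$.*

For example, if $d=n^\alpha$ with $1<\alpha<2$, the rate is
$$\min\big\{1,\ u\log(e+1/u)\big\},\qquad u=\frac{b}{\sqrt{n\log n}} .$$
For $b\le n^{1/2-\varepsilon}$ this is the familiar rate $b\sqrt{(\log n)/n}$. At the radius where persistence fails, however, it is only $\log\log n/\log n$, and it tends to zero for all $b=o(\sqrt{n\log n})$. In general the threshold is as follows.

**Corollary 1.2** *Let $(d_n)$ be any sequence and let $1\le b_n=o(\sqrt{d_n})$. Then $\mathcal R_n(b_nB_1^{d_n})\to0$ if and only if*
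$$b_n^2=o\left(n\,\frac{\log(e+n^2/d_n)}{\log(e+d_n/n^2)}\right).$$

Some upper restriction on $b$ is necessary. For $b\ge\sqrt d$ the constraint is inactive, and the approximation error is a quadratic functional that can be estimated at the rate $n^{-1/2}+\sqrt d/n$ (Dicker [7], Verzelen and Gassiat [17], Kong and Valiant [12]). Thus, for $1<\alpha<2$, the problem is not monotone in the radius. It is solvable below $\sqrt{n\log n}$ and above $\sqrt d$, but not between $\sqrt{n\log n}$ and $c_0\sqrt d$.

The upper bound comes from a statement that does not mention $T$. Let $\theta=\mathbb EYX$ be the vector of population regression coefficients, and let $\theta^*$ be the non-increasing rearrangement of $(|\theta_j|)_{j\le d}$.

**Theorem 1.3** *There is an absolute constant $C$ such that for all $n\ge3$, $d\ge1$ and $L\ge1$ there is an estimator $\hat\theta$ which, under Assumption 1.1, satisfies*
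$$\mathbb E\sum_{j=1}^d\left(|\hat\theta_j-\theta_j^*|-\frac{CL}{\sqrt{n(L+H)}}\right)_+^2\le Ce^{-L}\sqrt{1+d/n^2}.$$

So for $d\le n^{2-\varepsilon}$, apart from a small Euclidean remainder, the sorted coefficients can all be recovered to within $O(1/\sqrt{n\log n})$. This is below the standard error of a single coefficient. One consequence (Corollary 4.4) is that the risk of the best subset of $k$ covariates can be estimated for all $k=o(n\log n)$, including subsets larger than the sample.

Our last result shows that isotropy cannot be replaced by knowledge of the covariance. Let $\mathcal R_n(b,\Sigma)$ be the minimax risk for $\mathcal A(bB_1^d)$ over centered Gaussian $(X,Y)$ with $\mathbb EXX^\top=\Sigma$ and $\mathbb EY^2\le1/3$.

**Theorem 1.4** *Fix $\gamma>0$. If $n$ is sufficiently large, $d\ge n^{1+\gamma}$ and $b\ge1$, then, up to constants depending only on $\gamma$,*
$$\sup_{\Sigma:\ \max_j\Sigma_{jj}\le1}\mathcal R_n(b,\Sigma)\sim\min\Big\{1,\ b\sqrt{(\log d)/n}\Big\}.$$

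Logarithmic gains for non-smooth functionals, and lower bounds by moment matching, go back to Lepski, Nemirovski and Spokoiny [13] and to Cai and Low [4]. Collier, Comminges and Tsybakov [6] found an elbow like ours at $d=n^2$ when estimating norms of sparse Gaussian means. Zhou, Li and Zhang [18] treated non-Gaussian noise using U-statistics, whose variance depends only on the covariance. Sorted parameters have been estimated in other models [10, 15], and Fan, Shen, Wang and Wu [8] estimate the common law of independent random coefficients in a linear model from a sublinear number of samples.

The closest work is that of Carpentier and Verzelen [5], who test $k$-sparsity in the Gaussian linear model using Fourier statistics and moment matching. They obtain a logarithmic gain, and their lower bound contains a trade-off similar to the one governed by $L$ above. Their upper bounds, however, assume $k\log d\le cn$, so they remain within the persistent range. Theorems 1.1 and 1.3 require neither a linear model nor sparsity, and they continue to hold where no consistent pilot estimator exists. To our knowledge, the constrained approximation error has not previously been studied in that range. We do not determine the exact rate for $d<n\log n$ or for $c_0\sqrt d<b<\sqrt d$.

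## 2 Preliminaries

The letters $c,C,c_1,\dots$ denote positive absolute constants, and $c$ and $C$ may change between occurrences. We write $|\cdot|$ for the Euclidean norm, for cardinality and for Lebesgue measure, and $B_2^d$ for the Euclidean unit ball. We always take $n\ge3$, so that $1\le H\le3\log n$. Estimators may use auxiliary randomness; since our losses are convex, it can be averaged out.

Call $T$ *invariant* if it contains $0$ and is closed under permutations and sign changes of the coordinates. Under Assumption 1.1 we have $|\theta|\le\|Y\|_{L_2}\le1$. Hence, for invariant $T$,
$$\mathcal A(T)=\mathbb EY^2-V_T(\theta),\qquad V_T(z)=\sup_{\beta\in T\cap2B_2^d}\big(2\langle\beta,z\rangle-|\beta|^2\big),\tag{2.1}$$
and $V_T(\theta)=V_T(\theta^*)$. If $T\cap2B_2^d\subset bB_1^d$, then splitting $z-z'$ into its truncation at level $\varepsilon$ and a remainder gives
$$|V_T(z)-V_T(z')|\le2b\varepsilon+4\Big(\sum_j(|z_j-z_j'|-\varepsilon)_+^2\Big)^{1/2}.\tag{2.2}$$

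We need two standard facts. The first follows from the median-of-means bound (see [14]) and a union bound. When $u+\log d\ge cn$, the estimator $0$ suffices.

**Lemma 2.1** *For every $u\ge1$ there is an estimator $\tilde\theta$ such that, whenever $\max_j\mathbb EY^2\langle X,e_j\rangle^2\le1$, one has $\|\tilde\theta-\theta\|_\infty\le C\sqrt{(u+\log d)/n}$ with probability at least $1-e^{-u}$.*

The second is the method of two priors.

**Lemma 2.2** *Suppose that two priors induce laws of the sample whose total variation distance is at most $1/2$. Suppose also that a functional is at most $a$ with probability at least $0.9$ under one prior, and at least $a+\Delta$ with probability at least $0.9$ under the other. Then every estimator of the functional has worst-case mean absolute error at least $\Delta/20$.*

**Proof.** The test comparing the estimator with $a+\Delta/2$ has error probabilities whose sum is at least $1/2$. So under one of the priors the estimator errs by at least $\Delta/2$ with probability at least $0.15$. ∎

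## 3 Error rates for the sorted coefficients

We will estimate, for every $t$, the number of coefficients larger than $t$, and then invert this counting function. Throughout the section, put $n'=n/2$ and $x=\sqrt{n'}\,\theta$, so that $|x|^2\le n$.

### 3.1 Unbiased estimation of band-limited functions

For now, suppose that we have an infinite sample, and let $\xi_i=Y_iX_i$. Let $N$ be an independent Poisson variable with mean $n'$. For
$$g(z)=\int_{-W}^We^{\mathrm i\omega z}a(\omega)\,d\omega,$$
where $a$ is real, even and integrable, define the real random variables
$$\hat g_j=\int_{-W}^W\Phi_j(\omega)a(\omega)\,d\omega,\qquad\Phi_j(\omega)=\prod_{i\le N}\Big(1+\frac{\mathrm i\omega\xi_{ij}}{\sqrt{n'}}\Big).$$
The product is the Poisson estimator of an exponential, familiar from Monte Carlo methods [3]. Its advantage here is that the dependence between the coordinates costs nothing.

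**Lemma 3.1** *Under Assumption 1.1, $\mathbb E\hat g_j=g(x_j)$ and*
$$\operatorname{Var}\Big(\sum_{j=1}^d\hat g_j\Big)\le\sum_{j=1}^d\sum_{m\ge1}\frac{g^{(m)}(x_j)^2}{m!}.$$

**Proof.** For independent copies $\eta_i$ of an integrable complex variable, $\mathbb E\prod_{i\le N}(1+\eta_i)=\exp(n'\mathbb E\eta_1)$. The same identity for $|\eta_i|$ justifies the use of Fubini's theorem. With $\Gamma=\mathbb E\xi_1\xi_1^\top$ we obtain
$$\mathbb E\Phi_j(\omega)=e^{\mathrm i\omega x_j},\qquad\mathbb E\Phi_j(\omega)\overline{\Phi_k(\omega')}=e^{\mathrm i\omega x_j-\mathrm i\omega'x_k}\,e^{\omega\omega'\Gamma_{jk}} .$$
Expanding the last exponential and integrating gives
$$\operatorname{Cov}(\hat g_j,\hat g_k)=\sum_{m\ge1}\frac{(\Gamma_{jk})^m}{m!}\,g^{(m)}(x_j)\,g^{(m)}(x_k).$$
By Assumption 1.1, $0\preceq\Gamma\preceq I$. The matrix with entries $(\Gamma_{jk})^m$ is a principal submatrix of $\Gamma^{\otimes m}$, so its operator norm is at most one. ∎

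### 3.2 The counting function

Fix an even integer $L\ge6$ and set
$$W=\sqrt{(L+H)/300},\qquad h=L/W,\qquad\delta=15h .$$
Let $\zeta$ have the density $K(y)=c_K\big(\sin(y/h)/(y/h)\big)^L$, whose Fourier transform is supported in $[-W,W]$. Integrating $(\sin v/v)^L\ge1-Lv^2/6$ over $|v|\le L^{-1/2}$ shows that $c_K\le\sqrt L/h$.

For complex $z,w$ and real $y$, we have
$$\Big|\frac{\sin z}z\Big|\le\frac{2e^{|\operatorname{Im}z|}}{1+|z|}\qquad\text{and}\qquad h+|y|\le(h+|y+w|)\,e^{|w|/h}.$$
Therefore
$$|K(y+w)|\le e^{2W|w|}\kappa(y),\qquad\text{where }\ \kappa(y)=\frac{\sqrt L}h\Big(\frac{2h}{h+|y|}\Big)^L.\tag{3.1}$$
Since $2h/(h+\delta)=1/8$ and $\sqrt L\,8^{-L}\le Ce^{-2L}$,
$$\kappa(y)\le Ce^{-2L}h^5|y|^{-6}\ \text{ for }|y|\ge\delta,\qquad\text{and}\qquad\int\kappa^2\le2\cdot4^L/h.\tag{3.2}$$

For $t>0$ let $g_t=K*\mathbf 1_{[-t,t]}$, so that $g_t(y)=\Pr(|y+\zeta|\le t)$. This function has the form required in Lemma 3.1, and $g_t'(z)=K(z+t)-K(z-t)$. By (3.1) and, for $m\ge1$, Cauchy's estimate on a circle of radius $m/(2W)$,
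$$|g_t^{(m+1)}(y)|\le2(2eW)^m\,\kappa(|y|-t)\qquad(m\ge0).\tag{3.3}$$

Define the counting function and its estimator by
$$F(t)=|\{j:|x_j|>t\}|,\qquad\hat F(t)=\sum_{j=1}^d\big(g_t(0)-\hat g_{t,j}\big).$$
Let $\mathcal I=[2\delta,\sqrt n]$, which may be empty. For $t\in\mathcal I$, let $\Delta(t)$ be the distance from $\hat F(t)$ to the interval $[F(t+\delta),F(t-\delta)]$.

**Lemma 3.2** *Under Assumption 1.1,*
$$\frac1n\,\mathbb E\int_{\mathcal I}t\,\Delta(t)\,dt\le C\Big(e^{-L}\sqrt{1+d/n^2}+e^Ln^{-1/8}\Big).$$

**Proof.** Let $e_t(y)$ be the distance from
$$g_t(0)-g_t(y)=\Pr(|y+\zeta|>t)-\Pr(|\zeta|>t)$$
to the interval $[\mathbf 1_{\{|y|>t+\delta\}},\mathbf 1_{\{|y|>t-\delta\}}]$. By Lemma 3.1,
$$\mathbb E\Delta(t)\le\sum_je_t(x_j)+(\operatorname{Var}\hat F(t))^{1/2}.$$

We begin with the bias. If $|y|\le t/2$, both indicators vanish. Since $g_t'(0)=0$, Taylor's theorem together with (3.2) and (3.3) gives $e_t(y)\le Ce^{-2L}Wh^5t^{-6}y^2$. If $|y|>t/2$, then $e_t(y)\le2\Pr(|\zeta|>\delta)\le Ce^{-2L}$. Using $Wh=L$,
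$$\sum_j\int_{\mathcal I}t\,e_t(x_j)\,dt\le CLe^{-2L}|x|^2\le Ce^{-L}n.$$

For the variance, Lemma 3.1, (3.3) and $4e^2<30$ give
$$(\operatorname{Var}\hat F(t))^{1/2}\le2e^{(L+H)/20}\Big(\sum_j\kappa(|x_j|-t)^2\Big)^{1/2}.$$
Split the sum according to whether $|x_j|\le t/2$. For the first part, (3.2) yields
$$\int_{\mathcal I}t\Big(\sum_{|x_j|\le t/2}\kappa(|x_j|-t)^2\Big)^{1/2}dt\le\sqrt d\int_{\mathcal I}t\,\kappa(t/2)\,dt\le C\sqrt d\,e^{-2L}h.$$
For the second part, the Cauchy–Schwarz inequality yields
$$\int_{\mathcal I}t\Big(\sum_{|x_j|>t/2}\kappa(|x_j|-t)^2\Big)^{1/2}dt\le n^{1/4}\Big(4|x|^2\int\kappa^2\Big)^{1/2}\le Cn^{3/4}2^Lh^{-1/2}.$$
The claim now follows from the inequalities
$$H^{-1/2}\le h\le C\sqrt L,\qquad e^{H/20}\sqrt d\le\sqrt{ed+n^2},\qquad e^{H/20}H^{1/4}\le Cn^{1/8}.\qquad∎$$

We invert $\hat F$ by setting $y_j=|\{t\in\mathcal I:\hat F(t)>j-\tfrac12\}|$ for $1\le j\le d$.

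**Lemma 3.3** *For every sample,*
$$\sum_j\big(|y_j-x_j^*|-3\delta\big)_+^2\le4\int_{\mathcal I}t\,\Delta(t)\,dt.$$

**Proof.** Let $\mathcal I_j$ consist of those $t\in\mathcal I$ for which either

- $t\ge x_j^*+\delta$ and $\hat F(t)>j-\frac12$, or
- $t<x_j^*-\delta$ and $\hat F(t)\le j-\frac12$.

Since $x_j^*\le\sqrt n$, we have $|y_j-x_j^*|\le3\delta+|\mathcal I_j|$.

In the first case $F(t-\delta)\le j-1$, and in the second $F(t+\delta)\ge j$. So if $t\in\mathcal I_j$, then $j-\frac12$ lies between $\hat F(t)$ and the nearest endpoint of $[F(t+\delta),F(t-\delta)]$. An interval of length $\Delta(t)$ with an integer endpoint contains at most $2\Delta(t)$ half-integers. Thus $t$ belongs to at most $2\Delta(t)$ of the sets $\mathcal I_j$. It remains to sum the inequalities $|\mathcal I_j|^2\le2\int_{\mathcal I_j}t\,dt$. ∎

**Proof of Theorem 1.3.** Suppose first that $L\le\frac1{16}\log n$, so that $e^Ln^{-1/8}\le e^{-L}$. Increase $L$ by at most $5$ to an even integer that is at least $6$; this affects only the constants. Put $\hat\theta=y/\sqrt{n'}$ if $N\le n$, and $\hat\theta=0$ otherwise. This estimator uses at most $n$ observations. The event $\{N>n\}$ has probability at most $(e/4)^{n/2}\le Ce^{-L}$, and the loss on it is at most $1$. Lemmas 3.2 and 3.3 give the claim.

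Now let $L>\frac1{16}\log n$. If $d\ge n^2e^{2L}$, take $\hat\theta=0$. Otherwise $\log d\le34L$ and $H\le48L$. Apply Lemma 2.1 with $u=L$, choose a point of $B_2^d$ nearest to $\tilde\theta$ in $\ell_\infty$, and let $\hat\theta$ be its rearrangement. Rearrangement contracts $\ell_\infty$ distances, so with probability at least $1-e^{-L}$,
$$\|\hat\theta-\theta^*\|_\infty\le C\sqrt{L/n}\le7CL/\sqrt{n(L+H)} .$$
On the complementary event the loss is at most $4$. ∎

The upper bound in Theorem 1.1 is a special case of the following.

**Corollary 3.4** *If $b\ge1$, $T$ is invariant and $T\cap2B_2^d\subset bB_1^d$, then $\mathcal R_n(T)$ is at most a constant multiple of the right-hand side of (1.2).*

**Proof.** Clearly $\mathcal R_n(T)\le1$. Write $\psi=b\Lambda/\sqrt{n(\Lambda+H)}$, and note that $\psi\ge b/\sqrt{2nH}$. Apply Theorem 1.3 with $L=\Lambda$ and set $\hat{\mathcal A}=n^{-1}\sum_iY_i^2-V_T(\hat\theta)$. By (2.1) and (2.2),
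$$\mathbb E|\hat{\mathcal A}-\mathcal A(T)|\le n^{-1/2}+C\psi+C\big(e^{-\Lambda}\sqrt{1+d/n^2}\big)^{1/2}.$$
Since $H\le2$ when $d\ge n^2$,
$$e^\Lambda\ge\frac n{b^2}\Big(H+\frac d{n^2}\Big)\ge c\,\frac{nH}{b^2}\sqrt{1+d/n^2},$$
so the last term is at most $C\psi$. Finally, $n^{-1/2}\le C\psi$. Indeed, $\Lambda\ge H/6$ if $b\le n^{1/4}$, and $b\ge c\sqrt H$ otherwise. ∎

## 4 The error rates are optimal

For $|\theta|^2<v$, let $P_{\theta,v}$ be the centered Gaussian law of $(X,Y)$ with $\mathbb EXX^\top=I$, $\mathbb EYX=\theta$ and $\mathbb EY^2=v$. Put $P_\theta=P_{\theta,1/3}$ if $|\theta|^2<1/3$, and $P_\theta=P_{0,1/3}$ otherwise. Every $P_\theta$ satisfies Assumption 1.1. For a prior $\pi$, let $Q_\pi=\int P_\theta^{\otimes n}\,d\pi(\theta)$.

When $d\ll n^2$, a signal of constant norm is easy to detect, so we cannot compare both mixtures with pure noise. Instead, we change the prior on one block of coordinates at a time.

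**Lemma 4.1** *Let $\rho\ge1$ and partition the coordinates into $r$ blocks. Suppose that under each of $\pi_0$ and $\pi_1$ the restrictions $\theta_J$ to the blocks are independent and symmetric, and that:*

1. *$|\theta_J|^2\le1/(8\rho)$ almost surely;*
2. *$\mathbb E\theta_J^{\otimes m}$ is the same under both priors for $m\le D$;*
3. *$\mathbb E\exp(8\rho n\langle\theta_J,\theta_J'\rangle)\le A$, where $\theta_J'$ is an independent copy of $\theta_J$;*
4. *$\Pr(|\theta|^2>1/12)\le p$, whichever of the two priors is used for each block.*

*Then $\operatorname{TV}(Q_{\pi_0},Q_{\pi_1})\le r\big(\sqrt{2A\rho^{-D}}+p\big)$.*

**Proof.** It suffices to bound the effect of changing one block $J$. Condition on $\theta_{J^c}$. Except with probability $p$, we have $v=1/3-|\theta_{J^c}|^2\ge1/4$, and then $|\theta|^2<1/3$. In that case $(X_J,\,Y-\langle X_{J^c},\theta_{J^c}\rangle)$ has law $P_{\theta_J,v}$ and is independent of $X_{J^c}$. So we need only compare the two mixtures of $P_{\theta_J,v}^{\otimes n}$. Let $f_0,f_1$ be their densities with respect to $P_{0,v}^{\otimes n}$.

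If $S,S'$ are symmetric matrices of norm less than one, the densities of $N(0,I+S)$ and $N(0,I+S')$ with respect to $N(0,I)$ have inner product $\det(I-SS')^{-1/2}$. For $P_{z,v}$ and $P_{z',v}$ this equals $(1-\langle z,z'\rangle/v)^{-1}$. Expanding its $n$-th power and using condition 2,
$$\begin{aligned}\|f_0-f_1\|_{L_2}^2&=\sum_{m>D}\binom{n+m-1}mv^{-m}\big|\mathbb E_0\theta_J^{\otimes m}-\mathbb E_1\theta_J^{\otimes m}\big|^2\\&\le2\rho^{-D}\sum_{i=0,1}\mathbb E_i\big(1-\rho\langle\theta_J,\theta_J'\rangle/v\big)^{-n}.\end{aligned}$$
By condition 1, $\rho|\langle\theta_J,\theta_J'\rangle|/v\le1/2$, and $(1-y)^{-1}\le e^{2|y|}$ for $|y|\le1/2$. Symmetry and condition 3 therefore give $\|f_0-f_1\|_{L_2}^2\le8A\rho^{-D}$. The total variation distance is at most $\frac12\|f_0-f_1\|_{L_2}$. ∎

Next we hide an atom at $4$ behind a measure that lives almost entirely on $[0,1]$. The bound on the weight of the atom is what produces the factor $\Lambda$ in (1.2).

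**Lemma 4.2** *Let $1\le L<D$ be integers. There are a number $Z\in[1,e^{7L}]$ and probability measures $\mu_0,\mu_1$ on $[0,(32D/L)^2]$, with the same first $D$ moments and with mean at most $2$, such that*
$$\mu_1(\{4\})=\frac1Z,\qquad\int_{t>1}t\,d\mu_0(t)\le\frac1{100Z}.$$

**Proof.** Take the inner nodes $i/(L+1)$ for $0\le i\le L+1$, and the outer nodes $t_j=(32j/L)^2$ for $L<j\le D$. For a node $t$, let
$$w(t)=\prod_{t'\ne t}\frac{4-t'}{t-t'},$$
where $t'$ runs over the other nodes. By Lagrange interpolation, the signed measure $\nu=\delta_4-\sum_tw(t)\delta_t$ annihilates all polynomials of degree at most $D+1$.

For the $i$-th inner node, the factors coming from outer nodes lie in $(0,1)$. Its weight is therefore at most
$$\frac{(4(L+1))^{L+1}}{i!\,(L+1-i)!}\le(4e)^{L+1}\binom{L+1}i$$
in absolute value. These bounds sum to $(8e)^{L+1}$.

For an outer node $t_j$, each inner node contributes a factor of at most $8/t_j$. The other outer nodes together contribute, in absolute value, at most
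$$\prod_{L<i\le D,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(D!)^2}{(D-j)!\,(D+j)!}\prod_{i=1}^L\frac{j^2-i^2}{i^2}\le2\Big(\frac{ej}L\Big)^{2L}.$$
Hence
$$\sum_jt_j|w(t_j)|\le128\Big(\frac{e^2}{128}\Big)^L\sum_{j>L}\frac1{t_j}\le\frac L8\Big(\frac{e^2}{128}\Big)^L\le\frac1{100}.$$

The positive and negative parts of $\nu$ have the same mass $Z$, and $1\le Z\le(8e)^{L+1}+1\le e^{7L}$. Take $\mu_1=\nu_+/Z$ and $\mu_0=\nu_-/Z$. Their common mean is at most $1+1/100$. ∎

**Proposition 4.3** *There is an absolute constant $c>0$ with the following property. Let $s\ge20$ be an integer, let $\tau>0$, and assume one of these two conditions:*

*(a) for some integer $1\le L\le\log n$,*
$$3e^{7L}s\le d,\qquad e^{7L}s\tau^2\le c,\qquad\tau\le cL/\sqrt{n(L+H)};$$

*(b) $s\le d$, $\ s\tau^2\le c$ and $(ns\tau^2)^2e^{1024n\tau^2}\le cd$.*

*Then there are priors with $\operatorname{TV}(Q_{\pi_0},Q_{\pi_1})\le1/2$ for which each of the following has probability at least $0.9$:*

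- *under $\pi_1$, $|\theta|^2\le1/12$ and at least $s$ coordinates of $\theta$ equal $\pm2\tau$;*
- *under $\pi_0$, $|\theta|^2\le1/12$ and $\sum_j\theta_j^2\mathbf 1_{\{|\theta_j|>\tau\}}\le s\tau^2/2$.*

**Proof.** Given $G\le d$ and a measure $\mu$, form $G$ disjoint groups of $q=\lfloor d/G\rfloor$ coordinates. Independently in each group, give one uniformly chosen coordinate the value $\pm\tau\sqrt t$, where $t\sim\mu$ and the sign is uniform. All other coordinates are zero.

Suppose that $\tau\sqrt t\le M$ almost surely, and let $z,z'$ be independent copies of one group. Since $\cosh y-1\le y^2e^{|y|}/2$ and $q\ge d/(2G)$, for $a>0$ we have
$$\begin{aligned}\mathbb Ee^{a\langle z,z'\rangle}&=1+q^{-1}\,\mathbb E\big(\cosh(a\tau^2\sqrt{tt'})-1\big)\\&\le\min\Big\{e^{aM^2},\ \exp\Big(\frac Gd\,a^2\tau^4(\mathbb Et)^2e^{aM^2}\Big)\Big\}.\end{aligned}\tag{4.1}$$

*Case (a).* Let $D=\lceil8(L+H)\rceil$, so that $16\le D\le33\log n$. Build $\pi_0,\pi_1$ from the measures of Lemma 4.2, with $G=\lceil2Zs\rceil\le3Zs\le d$. Then $G\tau^2\le3c$, and $M=32D\tau/L$ satisfies $M^2\le(96c)^2D/n$. For small $c$ it follows that
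$$32nM^2\le D/8\qquad\text{and}\qquad M^2\le1/(100D).$$

Distribute the groups among $r=\lceil e^{D/4}\rceil$ blocks, some possibly empty, with at most $G/r+1$ groups in each. We check the conditions of Lemma 4.1 with $\rho=4$, for $c$ sufficiently small.

1. We have $|\theta_J|^2\le(G/r+1)M^2\le1024\,G\tau^2D^2e^{-D/4}+M^2\le1/32$.
2. A non-constant monomial in one group has mean zero unless it is an even power of a single coordinate. So the moments agree by Lemma 4.2.
3. Use the first bound in (4.1) for one group of the block and the second for the others. Since $n^2/d\le e^H\le e^{D/8}$, the others contribute at most $\exp\big(4096(G\tau^2)^2(n^2/d)e^{D/8}/r\big)\le e$. So we may take $A=e^{1+D/8}$.
4. The variable $|\theta|^2$ is a sum of independent variables with values in $[0,M^2]$, and its mean is at most $2G\tau^2\le1/48$. Thus $\mathbb Ee^{|\theta|^2/M^2}\le e^{(e-1)/(48M^2)}$, and we may take $p=e^{-1/(24M^2)}\le e^{-4D}$.

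Since $D\ge16$, the total variation distance is at most
$$2e^{D/4}\big(\sqrt{2e}\,e^{D/16}2^{-D}+e^{-4D}\big)\le1/2.$$

Under $\pi_1$, the number of coordinates equal to $\pm2\tau$ is binomial with mean at least $2s$. It is smaller than $s$ with probability at most $e^{-s/4}$. Under $\pi_0$, the mean of $\sum_j\theta_j^2\mathbf 1_{\{|\theta_j|>\tau\}}$ is at most $0.03s\tau^2$, so this sum exceeds $s\tau^2/2$ with probability at most $0.06$. Together with the bound on $p$, this proves the claim.

*Case (b).* This is the usual prior for sparse detection [11]. Let $\pi_0=\delta_0$, and build $\pi_1$ with $G=s$ and $t\equiv4$. Then $|\theta|^2\le4c$ under both priors. Apply Lemma 4.1 with $r=D=1$, $\rho=32$ and $p=0$. By (4.1) we may take $A=\exp(2^{20}c)\le4$, so the distance is at most $1/2$. ∎

**Proof of Theorem 1.1.** Only the lower bound remains. We will choose $\tau_0\le c_1/b$, with $c_1$ small, and set $s=\lceil b/\tau_0\rceil$ and $\tau=b/s$. Then $s\ge\max\{20,b^2\}$ and $\tau_0/2\le\tau\le\tau_0$. The constant $c_0$ is chosen after $c_1$.

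Both choices of $T$ lie in $bB_1^d$ and contain every vector with exactly $s$ non-zero coordinates, all of modulus $\tau$. For $T_{k,d}$ with $k=b^2$, this is because such a vector is an average of vectors with $k$ non-zero coordinates of modulus $k^{-1/2}$.

Suppose that Proposition 4.3 applies. On its event for $\pi_1$, we get $V_T(\theta)\ge3s\tau^2=3b\tau$. The quantity $2\beta_j\theta_j-\beta_j^2$ is at most $2\tau|\beta_j|$ when $|\theta_j|\le\tau$, and it is always at most $\theta_j^2$. So on the event for $\pi_0$, we get $V_T(\theta)\le\frac52b\tau$. Since $\mathbb EY^2=1/3$ throughout, Lemma 2.2 gives
$$\mathcal R_n(T)\ge b\tau_0/80 .$$
It remains to choose $\tau_0$ so that the proposition applies and $b\tau_0$ has the order (1.2).

*The case $d\le n^2$.* Put
$$u=\frac b{\sqrt{nH}},\qquad L=\max\Big\{1,\Big\lfloor\frac{\log(1/u)}{20}\Big\rfloor\Big\},\qquad\tau_0=c_1\min\Big\{\frac L{\sqrt{n(L+H)}},\frac1b\Big\}.$$
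Then $L\le\log n$. Also $L\sim\Lambda$, because $e+u^{-2}\le e^\Lambda\le e+2u^{-2}$. We verify condition (a), whose last inequality is immediate.

The quantity $e^{7L}s\tau^2=e^{7L}b\tau$ is at most $e^7c_1$ if $L=1$, and at most $c_1Le^{7L}u\le c_1$ if $L>1$. Next, $e^{7L}\le e^7\max\{1,u^{-1/2}\}$, and $d\ge n\log n$ implies $nH\le2d$. Therefore, for small $c_0$,
$$3e^{7L}s\le\frac C{c_1}\max\big\{b^2,\ b^{1/2}(nH)^{3/4}\big\}\le\frac{C\sqrt{c_0}}{c_1}\,d\le d.$$

*The case $d>n^2$.* Now $H\le2$, and we put $\tau_0=c_1\min\{\sqrt{\Lambda/n},1/b\}$. We verify condition (b). We have $s\tau^2\le c_1$ and $s\le(2/c_1)\max\{b\sqrt n,b^2\}\le d$. For small $c_1$,
$$\frac{(ns\tau^2)^2e^{1024n\tau^2}}d\le c_1^2\,e^{\Lambda/2}\min\Big\{\frac{nb^2\Lambda}d,\ 1\Big\}\le6c_1^2 .$$
The last inequality holds because $nb^2/d\le6e^{-\Lambda}$ if $d\ge nb^2$, while $\Lambda\le2$ otherwise. ∎

### 4.1 Consistency

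**Proof of Corollary 1.2.** Let $\psi=b\Lambda/\sqrt{n(\Lambda+H)}$. If $d\le n^2$ and $u=b/\sqrt{nH}$, then $cu\le\psi\le Cu\log(e+1/u)$. If $d>n^2$ and $z=b^2/n$, then $\psi^2\sim z\log(e+d/(n^2z))$, which tends to zero exactly when $z\log(e+d/n^2)$ does. So the stated condition is equivalent to $\psi\to0$, and it is sufficient by Corollary 3.4.

Conversely, suppose that $\psi$ is bounded below along a subsequence. Then $d_n\ge n\log n$ eventually along that subsequence, since otherwise $b_n^2=o(d_n)$ would force $u\to0$ along a further one. Theorem 1.1 now applies. ∎

The same arguments cover best subset selection. Let $S_{k,d}$ be the set of all $k$-sparse vectors in $\mathbb R^d$.

**Corollary 4.4** *Let $d_n\sim n^\alpha$ with $1<\alpha<2$, and let $1\le k_n=o(d_n)$. Then $\mathcal R_n(S_{k_n,d_n})\to0$ if and only if $k_n=o(n\log n)$.*

**Proof.** Since $S_{k,d}\cap2B_2^d\subset2\sqrt kB_1^d$, sufficiency follows from Corollary 3.4. If $k\ge\varepsilon n\log n$ along a subsequence, apply Proposition 4.3(a) with $L=1$, $s=k$ and $\tau=c(\varepsilon)/\sqrt k$. Here $V_T(\theta)$ is the sum of the $k$ largest $\theta_j^2$. It is at least $4k\tau^2$ on the event for $\pi_1$ and at most $\frac32k\tau^2$ on the event for $\pi_0$. Lemma 2.2 completes the proof. ∎

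**Remark 4.5** The sufficiency statements in Corollaries 1.2 and 4.4 hold for *arbitrary* isotropic covariates, provided that the variables $Y^2$ are uniformly integrable. In particular, they hold when $Y$ has a fixed square-integrable law. Indeed, $Y\mathbf 1_{\{|Y|\le M\}}/M$ satisfies Assumption 1.1, Corollary 3.4 applies to the set $T/M$, and $\mathcal A(T)^{1/2}$ is a $1$-Lipschitz function of $Y\in L_2$. It suffices to let $M\to\infty$ slowly.

## 5 A lower bound for correlated covariates

For isotropic covariates, the approximation error depends only on the empirical distribution of the coefficients, which is a one-dimensional object. Correlations allow us to replace it by a distribution in dimension of order $\log d$, and this removes the gain.

**Proof of Theorem 1.4.** We have
$$\mathcal A(bB_1^d)=\mathbb EY^2-\max_{\|\beta\|_1\le b}\big(2\langle\beta,\theta\rangle-\langle\Sigma\beta,\beta\rangle\big),$$
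and the maximum is $2b$-Lipschitz in $\theta$ with respect to $\|\cdot\|_\infty$. For the upper bound, substitute the empirical mean of $Y^2$ and the estimator of Lemma 2.1 with $u=\log n$, and truncate the result to $[0,1]$.

For the lower bound, let $D=\lfloor\frac16\log(d/n)\rfloor$ and $m=64D$. For large $n$ we have $D\ge\max\{3,c(\gamma)\log d\}$. By Carathéodory's theorem, there is a probability measure $\mu$ on the sphere $S^{m-1}$ that has the same moments as the uniform measure up to degree $D$, and whose support $S$ satisfies
$$|S|\le\binom{m+D}D\le(65e)^D\le e^{6D}\le d/n .$$
Choose $\rho=\rho(\gamma)\ge2$ with $\rho^D\ge8d^3$, and put
$$\eta=(32\rho)^{-1/2},\qquad\tau=\eta\min\big\{1,\sqrt{(\log d)/n}\big\},\qquad s=\big\lfloor\min\{b/\tau,\ \eta^2/\tau^2\}\big\rfloor .$$
Then $1\le s\le n$.

Let $(U,Y)\sim P_\vartheta$ in dimension $sm$, where $U=(U_1,\dots,U_s)$ and $\vartheta=(\vartheta_1,\dots,\vartheta_s)$ are divided into blocks of length $m$. As covariates take
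$$(s\tau/b)\langle U_k,v\rangle,\qquad k\le s,\ v\in S,$$
padded with zeros to dimension $d$. Their covariance does not depend on $\vartheta$, and its diagonal entries are at most one. The approximation error is $1/3-V$, where
$$V=\max_{\|\beta\|_1\le s\tau}\sum_{k\le s}\big(2\langle z_k,\vartheta_k\rangle-|z_k|^2\big),\qquad z_k=\sum_{v\in S}\beta_{k,v}v .$$

Draw the blocks independently. Under $\pi_0$, let $\vartheta_k$ be uniform on $2\tau S^{m-1}$. Under $\pi_1$, let $\vartheta_k=\pm2\tau v$, with $v\sim\mu$ and a uniform sign. In both cases $|\vartheta|^2=4s\tau^2\le1/(8\rho)$. Lemma 4.1 applies with $r=s$, $p=0$ and $A=e^{32\rho n\tau^2}\le d$. So even if $U$ itself is observed, the total variation distance is at most $n\sqrt{2d\rho^{-D}}\le1/2$.

Under $\pi_1$ we may take $z_k=\vartheta_k/2$, which gives $V\ge3s\tau^2$. Under $\pi_0$, call a block *bad* if $\max_{v\in S}|\langle v,\vartheta_k\rangle|>\tau$. By the standard estimate for spherical caps [1], a block is bad with probability at most $2|S|e^{-m/8}\le2e^{-2D}$. So with probability at least $0.9$ there are at most $s/8$ bad blocks. A bad block contributes at most $4\tau^2$ to $V$, and any other block contributes at most $2\tau\sum_v|\beta_{k,v}|$. Hence $V\le\frac52s\tau^2$ on this event. By Lemma 2.2, the minimax risk is at least
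$$s\tau^2/40\ge c(\gamma)\min\big\{1,\ b\sqrt{(\log d)/n}\big\}.\qquad∎$$
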